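\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{MIONet revisited: Approximating multiple-input operators\\ via hat functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Neural operators with several input functions rest on a theorem of Jin, Meng and Lu: a continuous operator on a product of compact subsets of Banach spaces with Schauder bases is a uniform limit of sums of products, in which each scalar factor reads finitely many coordinates of one input. The original proof builds an approximation in infinite dimensions and then estimates the effect of truncating its inputs. Here we prove the full theorem in two paragraphs. A decreasing sequence of compact sets selects the number of coordinates, and the hat functions of a uniform grid then average finitely many values of the operator. The argument needs no projection estimate, no normalization of weights, and no extension or density theorem. It uses only that the coordinates are continuous and separate points, so it also applies without a basis.
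\end{abstract}

\section{Introduction}

Operator learning has become a standard part of scientific machine learning. Its approximation theory begins with Chen and Chen \cite{chen}, whose theorem underlies the deep operator network (DeepONet) \cite{lu}. Jin, Meng and Lu \cite{jin} extended the theory to operators with several inputs,
\begin{equation*}
    \G:K_1\times\cdots\times K_n\to Y,
\end{equation*}
where each $K_i$ is a compact subset of a Banach space with a Schauder basis and $Y$ is a Banach space. Their main theorem says that the inputs may be encoded separately, each from finitely many coordinates, and the results combined multilinearly. This is the justification for the MIONet architecture.

Several routes to results of this kind are now available. The proof in \cite{jin} combines a partition of unity in the input spaces, uniform convergence of the basis projections on compact sets, and a perturbation estimate. G\"odeke and Fernsel \cite{godeke} treat general encoder--decoder architectures, including special cases of MIONet, starting from encoder--decoder approximations of the identity. Krylov and Penkin \cite{krylov}, for products of Hilbert spaces, and Ismailov \cite{ismailov}, for one input in a locally convex space, use the Stone--Weierstrass theorem. Oliveira and Pestov \cite{oliveira} obtain finite-dimensional encodings in locally convex spaces from an embedding into $\ell^2$ and the extension theorems of Kat\v{e}tov and Hahn--Banach.

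However, each of these routes goes through an intermediate approximation which must be approximated again. In this work, we write down the final approximation at once. We first choose $q$ so that $q$ coordinates of each input, known to accuracy $2/q$, nearly determine the output. We then use the hat functions of mesh $1/q$ on $\R^q$. They are already continuous on the whole space and already sum to one, so nothing remains to be truncated, extended or normalized.

Both ingredients have precedents. Compactness of the set of pairs with distant outputs is a standard device. The closest use we know is by Powers \cite[Corollary 1]{powers}, who selects finitely many probes in this way; his predictor is a McShane--Whitney envelope, which uses a maximum norm on the outputs and is not of product form. Averaging by partitions of unity goes back at least to Leray and Schauder \cite{leray}, and approximation by sums of products on compact spaces to Dieudonn\'e \cite{dieudonne}. Our tensor of sampled values has the same form as the one in \cite[Lemma 1]{jin}. Partitions of unity in discretized inputs, including products of hat functions, appear in quantitative studies of multiple-input operators under further assumptions \cite{yang,fusion}. Our contribution is the observation that the compactness step and the grid alone prove the theorem of \cite{jin} in its full generality.

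Section \ref{sec:theory} explains the idea and states the results. Section \ref{sec:comparison} compares the proof with earlier ones, and Section \ref{sec:conclusions} concludes.

\section{Approximation theory}
\label{sec:theory}

All vector spaces are real and the sets $K_i$ are nonempty. We write $K=K_1\times\cdots\times K_n$, with points $v=(v_1,\cdots,v_n)$ and $w=(w_1,\cdots,w_n)$. As in \cite{jin}, a tensor $\mathbf{u}=(u_{j_1\cdots j_n})\in Y^{p_1\times\cdots\times p_n}$ acts on vectors $\alpha_i=(\alpha^i_j)\in\R^{p_i}$ by
\begin{equation*}
    \mathbf{u}\langle\alpha_1,\cdots,\alpha_n\rangle=\sum_{j_1,\cdots,j_n}\alpha^1_{j_1}\cdots\alpha^n_{j_n}\,u_{j_1\cdots j_n}.
\end{equation*}
The same notation is used when the tensor is real and its last argument has entries in $Y$.

We begin with one real variable in Section \ref{sec:line}, and recall the facts about coordinates in Section \ref{sec:basis}. The main theorem is stated in Section \ref{sec:main}. Section \ref{sec:analysis} lists by-products, none of which is needed for the main theorem. The proofs are collected in Appendix \ref{app:proofs}.

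\subsection{Operators defined on a compact subset of the line}
\label{sec:line}

Let $K\subset\R$ be compact, let $\G:K\to Y$ be continuous, and put $\Lambda(t)=\max(0,1-|t|)$. The piecewise linear interpolant $\sum_k\Lambda(qx-k)\,\G(k/q)$ may be undefined, because the nodes $k/q$ need not lie in $K$. So we discard the hats that vanish on $K$, pick for each remaining hat any point $\nu_k\in K$ at which it is positive, and form
\begin{equation*}
    \sum_k\Lambda(qx-k)\,\G(\nu_k).
\end{equation*}
For $x\in K$ this is an average of values of $\G$ at points within $2/q$ of $x$, and hence it is close to $\G(x)$ for large $q$. The general construction is the same, with one hat factor for each coordinate of each input.

\subsection{Schauder basis and coordinates for infinite-dimensional spaces}
\label{sec:basis}

\begin{definition}[Schauder basis]
A sequence $\{e_l\}_{l=1}^\infty$ is a Schauder basis of a Banach space $X$ if each $x\in X$ has exactly one expansion $x=\sum_{l=1}^\infty e_l^*(x)e_l$ with scalar coefficients $e_l^*(x)$. We write
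\begin{equation*}
    \varphi_q(x)=(e_1^*(x),\cdots,e_q^*(x))^T\in\R^q,\qquad P_q(x)=\sum_{l=1}^q e_l^*(x)e_l.
\end{equation*}
\end{definition}

\begin{property}[Coordinates]\label{pro:coordinates}
Each $e_l^*$ is continuous, and two vectors with the same coordinates are equal.
\end{property}

The second assertion is immediate from the definition. The first is Banach's textbook theorem \cite[Chapter 4]{fabian}, on which \cite{jin} also relies; it is evident for the Faber--Schauder basis and for orthogonal bases. The proof of the main theorem takes nothing else from Banach space theory.

\subsection{Main theorem: Approximation of multiple-input operators}
\label{sec:main}

The next two statements are Theorem 1 and Corollary 1 of \cite{jin}.

\begin{theorem}\label{thm:main}
For $1\le i\le n$, let $K_i$ be a compact subset of a Banach space $X_i$ that has a Schauder basis with coordinate maps $\varphi^i_q$. Let $Y$ be a Banach space, let $\G:K\to Y$ be continuous, and let $\epsilon>0$. Then one can find positive integers $p_i,q_i$, maps $\mathbf{g}_i\in C(\R^{q_i},\R^{p_i})$ and a tensor $\mathbf{u}\in Y^{p_1\times\cdots\times p_n}$ with
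\begin{equation}\label{eq:main}
    \sup_{v\in K}\norm{\G(v)-\mathbf{u}\left\langle\mathbf{g}_1(\varphi^1_{q_1}(v_1)),\cdots,\mathbf{g}_n(\varphi^n_{q_n}(v_n))\right\rangle}<\epsilon.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:forms}
Equivalently, the approximation in \eqref{eq:main} may be taken in either of the following forms.
\begin{enumerate}[(i)]
    \item $W\langle\mathbf{g}_1(\varphi^1_{q_1}(v_1)),\cdots,\mathbf{g}_n(\varphi^n_{q_n}(v_n)),\mathbf{y}\rangle$, with $W\in\R^{p_1\times\cdots\times p_n\times r}$ and $\mathbf{y}\in Y^r$. When $Y$ has a Schauder basis, $\mathbf{y}$ may consist of its first $r$ elements.
    \item $\sum_{j=1}^p g^1_j(\varphi^1_{q_1}(v_1))\cdots g^n_j(\varphi^n_{q_n}(v_n))\,u_j$, with $g^i_j\in C(\R^{q_i})$ and $u_j\in Y$.
\end{enumerate}
\end{corollary}

In our construction, the components of $\mathbf{g}_i$ are standard multilinear hat functions, and the entries of $\mathbf{u}$ are values of $\G$.

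\subsection{Detailed analysis}
\label{sec:analysis}

The proof never rebuilds an input from its coordinates, so other measurements serve equally well.

\begin{corollary}[General measurements]\label{cor:measurements}
Let $K_1,\cdots,K_n$ be compact spaces, $Y$ a normed space, and $\G:K\to Y$ continuous. Given $\ell^i_1,\ell^i_2,\cdots\in C(K_i)$, put $\varphi^i_q=(\ell^i_1,\cdots,\ell^i_q)^T$. Then \eqref{eq:main} can be achieved for every $\epsilon>0$ if and only if $\G(v)=\G(w)$ whenever $\ell^i_m(v_i)=\ell^i_m(w_i)$ for all $i$ and $m$.
\end{corollary}

\begin{example}[Point sensors]
Let $K_i\subset C(D_i)$ be compact, where $D_i$ is a compact metric space. Evaluations along any dense sequence in $D_i$ separate the points of $K_i$. Hence every continuous $\G$ can be approximated as in \eqref{eq:main} from finitely many point values of each input.
\end{example}

If the numbers of coordinates are fixed in advance, the same argument determines the best error within a factor of two.

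\begin{corollary}[Prescribed truncation]\label{cor:fixed}
In Theorem \ref{thm:main}, fix $q_1,\cdots,q_n$, and let $E$ be the infimum of the left side of \eqref{eq:main} over $p_i,\mathbf{g}_i,\mathbf{u}$. Then $\Delta/2\le E\le\Delta$, where
\begin{equation*}
    \Delta=\sup\left\{\norm{\G(v)-\G(w)}:\ v,w\in K,\ \varphi^i_{q_i}(v_i)=\varphi^i_{q_i}(w_i)\text{ for all }i\right\}.
\end{equation*}
\end{corollary}

Corollaries \ref{cor:measurements} and \ref{cor:fixed} are counterparts of \cite[Corollary 1 and Eq.~(4)]{powers} for product-form approximations and arbitrary output norms. Finally, the error estimate \cite[Theorem 2]{jin}, which there is a step towards the main theorem, follows from our construction too.

\begin{corollary}[Effect of the projections]\label{cor:projection}
Under the hypotheses of Theorem \ref{thm:main}, there are $\hat{\mathbf{g}}_i\in C(X_i,\R^{p_i})$ and $\mathbf{u}\in Y^{p_1\times\cdots\times p_n}$ such that, for all positive integers $q_1,\cdots,q_n$,
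\begin{equation*}
    \sup_{v\in K}\norm{\G(v)-\mathbf{u}\langle\hat{\mathbf{g}}_1(P^1_{q_1}v_1),\cdots,\hat{\mathbf{g}}_n(P^n_{q_n}v_n)\rangle}<\epsilon+M\sum_{i=1}^nL_i(q_i),
\end{equation*}
where $M=\max_K\norm{\G}$ and $L_i(m)=\sup_{x\in K_i}\norm{\hat{\mathbf{g}}_i(P^i_mx)-\hat{\mathbf{g}}_i(x)}_1$. Moreover, $L_i(m)=0$ for all large $m$.
\end{corollary}

\section{Comparison with earlier proofs}
\label{sec:comparison}

\paragraph{Connections to the original proof.}
The argument of \cite{jin} has four stages.
\begin{enumerate}[(1)]
    \item The basis constant and a finite net show that $P^i_q$ tends to the identity uniformly on $K_i$.
    \item Uniform continuity and a second net give bump functions on $X_i$. These are normalized, with the distance to $K_i$ added to the denominator so that they stay defined off $K_i$, and are used to average values of $\G$.
    \item A telescoping estimate bounds the change in this average when $v_i$ is replaced by $P^i_qv_i$.
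    \item The bound tends to zero, by (1) and continuity of the weights near the compact sets.
\end{enumerate}
All of (1), (3) and (4), and the correction in (2), are needed because the weights are built in $X_i$ and then evaluated at the truncated inputs, which may leave $K_i$. We build the weights in $\R^q$ from the start. Only the averaging in (2) remains, and one compactness argument takes the place of uniform continuity.

\paragraph{Connections to the Stone--Weierstrass theorem.}
Theorem \ref{thm:main} can also be derived along the lines of \cite{ismailov}. A partition of unity gives $\G\approx\sum_jf_ju_j$ with $f_j\in C(K)$. The Stone--Weierstrass theorem then replaces each $f_j$ by a polynomial in the coordinates, and monomials factor over the inputs. This is brief because the density theorem is quoted, and that theorem contains the whole case $Y=\R$. The injective tensor product identities in \cite[Section 2.5]{jin} similarly contain the separation of variables. Our proof has only the partition of unity step, arranged so that no second approximation is required.

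\paragraph{Connections to encoding theorems.}
An approximate factorization of $\G$ through a finite-dimensional space, as in \cite{godeke,oliveira}, leaves a continuous function of several variables that must still be split into products. The grid gives the finite-dimensional function, its definition on the whole coordinate space, its finite-dimensional range and its product form in one formula.

\section{Conclusions}
\label{sec:conclusions}

The approximation theorem behind MIONet follows from the finite intersection property and the identity $\sum_k\Lambda(t-k)=1$. The Schauder basis serves only to supply continuous coordinates that separate points. Like the original proof, ours concerns existence and not efficiency: the number of hats may grow exponentially in $q$, or faster, and useful bounds on network size require more information about $\G$ and the $K_i$.

\appendix

\section{Proofs}
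\label{app:proofs}

\paragraph{Proof of Theorem \ref{thm:main}.}

For $q\ge1$, let $F_q$ be the set of pairs $(v,w)\in K\times K$ such that
\begin{equation*}
    \norm{\G(v)-\G(w)}\ge\frac{\epsilon}{2}\qquad\text{and}\qquad\norm{\varphi^i_q(v_i)-\varphi^i_q(w_i)}_\infty\le\frac2q\quad\text{for all }i.
\end{equation*}
These sets are closed, and $F_1\supset F_2\supset\cdots$. For a pair in all of them, $v$ and $w$ would have the same coordinates, so $v=w$, contrary to the first inequality. Since $K\times K$ is compact, some $F_q$ is empty. Fix this $q$ and take $q_1=\cdots=q_n=q$.

Consider the hat functions
\begin{equation*}
    h_k(x)=\prod_{l=1}^q\max(0,1-|qx_l-k_l|),\qquad x\in\R^q,\ k\in\Z^q.
\end{equation*}
Each $h_k$ is continuous, nonnegative, and zero outside the cube of side $2/q$ centered at $k/q$. Also $\sum_kh_k=1$, because $\sum_{m\in\Z}\max(0,1-|t-m|)=1$ for every real $t$. As $\varphi^i_q(K_i)$ is bounded, only finitely many hats are positive somewhere on it. List them as $\mathbf{g}_i=(g^i_1,\cdots,g^i_{p_i})^T$, pick $\nu^i_j\in K_i$ with $g^i_j(\varphi^i_q(\nu^i_j))>0$, and set $u_{j_1\cdots j_n}=\G(\nu^1_{j_1},\cdots,\nu^n_{j_n})$. For $v\in K$ we have $\sum_jg^i_j(\varphi^i_q(v_i))=1$ for each $i$, so the approximation in \eqref{eq:main},
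\begin{equation*}
    \sum_{j_1,\cdots,j_n}g^1_{j_1}(\varphi^1_q(v_1))\cdots g^n_{j_n}(\varphi^n_q(v_n))\;\G(\nu^1_{j_1},\cdots,\nu^n_{j_n}),
\end{equation*}
is a convex combination of values of $\G$. If $w=(\nu^1_{j_1},\cdots,\nu^n_{j_n})$ has positive weight, then for each $i$ the hat $g^i_{j_i}$ is positive at both $\varphi^i_q(v_i)$ and $\varphi^i_q(w_i)$, so these two points lie in one cube of side $2/q$. Since $F_q$ is empty, $\norm{\G(v)-\G(w)}<\epsilon/2$. The convex combination is therefore within $\epsilon/2$ of $\G(v)$, which proves \eqref{eq:main}.
\qed

\paragraph{Proof of Corollary \ref{cor:forms}.}

Take the approximation just constructed. Enumerating the tuples $(j_1,\cdots,j_n)$ by a single index gives (ii). For (i), list the entries of $\mathbf{u}$ as a vector $\mathbf{y}$, and let $W_{j_1\cdots j_ns}$ be $1$ if $(j_1,\cdots,j_n)$ is the $s$th tuple and $0$ otherwise. If $Y$ has a Schauder basis $\{e_s\}$, choose instead $r$ so that each of the finitely many entries of $\mathbf{u}$ is within $\epsilon/4$ of its $r$th partial sum, and take $\mathbf{y}=(e_1,\cdots,e_r)^T$ and $W_{j_1\cdots j_ns}=e_s^*(u_{j_1\cdots j_n})$. The weights are convex, so the error is at most $\epsilon/2+\epsilon/4$. Conversely, (i) has the form in \eqref{eq:main} with $u_{j_1\cdots j_n}=\sum_sW_{j_1\cdots j_ns}y_s$, and (ii) has that form with a diagonal tensor.
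\qed

\paragraph{Proof of Corollary \ref{cor:measurements}.}

The stated condition gives $\bigcap_qF_q=\emptyset$, and the rest of the proof of Theorem \ref{thm:main} is unchanged. Conversely, if all measurements agree at $v$ and $w$, then every approximation takes the same value at both points. Hence $\norm{\G(v)-\G(w)}<2\epsilon$ for every $\epsilon>0$.
\qed

\paragraph{Proof of Corollary \ref{cor:fixed}.}

Every approximation takes the same value at the two points of any pair in the definition of $\Delta$, so $\Delta\le2E$. For the upper bound, fix $\eta>0$. The pairs in $K\times K$ with
\begin{equation*}
    \norm{\G(v)-\G(w)}\ge\Delta+\eta\qquad\text{and}\qquad\norm{\varphi^i_{q_i}(v_i)-\varphi^i_{q_i}(w_i)}_\infty\le\frac2N\quad\text{for all }i
\end{equation*}
form closed sets that decrease with $N$ and have empty intersection. Choose $N$ for which the set is empty. The second paragraph of the proof of Theorem \ref{thm:main}, with the hats $\prod_{l=1}^{q_i}\max(0,1-|Nx_l-k_l|)$ for the $i$th input, gives $E\le\Delta+\eta$.
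\qed

\paragraph{Proof of Corollary \ref{cor:projection}.}

Take $q,\mathbf{g}_i,\mathbf{u}$ from the proof of Theorem \ref{thm:main}, and put $\hat{\mathbf{g}}_i=\mathbf{g}_i\circ\varphi^i_q$. Then $\norm{\hat{\mathbf{g}}_i}_1\le1$ on $X_i$, and $\norm{\mathbf{u}\langle\alpha_1,\cdots,\alpha_n\rangle}\le M\prod_i\norm{\alpha_i}_1$. As in \cite{jin}, replace $\hat{\mathbf{g}}_i(v_i)$ by $\hat{\mathbf{g}}_i(P^i_{q_i}v_i)$ in \eqref{eq:main}, one input at a time. By multilinearity, the $i$th replacement costs at most $ML_i(q_i)$. Finally, $\varphi^i_q\circ P^i_m=\varphi^i_q$ for $m\ge q$, so $L_i(m)=0$ for such $m$.
\qed

\end{document}
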